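\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\calP}{\mathcal P}
\newcommand{\calC}{\mathcal C}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\bi}{\mathbf i}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title[Realization of Wasserstein distances on simplexes]{Realization of Wasserstein distances on simplexes by minimal subshifts}
\author{Claude}
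\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $T$ be a homeomorphism of a compact metric space. The invariant Kantorovich distance on the simplex of $T$-invariant measures is lower semicontinuous and, by a theorem of Zaev, it is the Kantorovich extension of its own restriction to the extreme points. We prove a converse. Given any metrizable Choquet simplex, any bounded distance $\rho$ on it with these two properties, and any $\alpha\in(0,1)$, we construct a minimal binary subshift with this simplex of invariant measures, such that Ornstein's distance $\bar d$ between ergodic measures is exactly a constant multiple of $\rho^\alpha$. For $\alpha=1$ the statement holds on Bauer simplexes up to a factor $1+\eps$, though not exactly. On general simplexes it fails even up to bi-Lipschitz equivalence.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

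The subject of this paper is an inverse problem for invariant mass transportation: to describe the geometries that optimal invariant transport plans can induce on a simplex of invariant measures.

We first recall the direct problem. For a cost function $c$ and probability measures $m,m'$ write
$$
W[c](m,m'):=\inf\Big\{\int c\,d\pi\colon\ \pi\in\Pi(m,m')\Big\},
$$
where $\Pi(m,m')$ is the set of transport plans. Let $T$ be a homeomorphism of a compact metric space $(X,d)$; we call $(X,d,T)$ a \textbf{compact system}. Its invariant probability measures form a Choquet simplex $\calP_T(X)$. For $p\in[1,\infty)$ this simplex carries the invariant Wasserstein distance
$$
W_p^T(\mu,\nu):=\min\Big\{\Big(\int d^p\,d\pi\Big)^{1/p}\colon\ \pi\in\Pi(\mu,\nu)\text{ is }T\times T\text{-invariant}\Big\}.
$$
Invariant plans are also called joinings. The basic example is a \textbf{binary subshift}, that is, a closed shift-invariant set $X\subseteq\{-1,1\}^\Z$, with $d(x,y)=\frac13\sum_{k\colon x_k\neq y_k}2^{-|k|}$. In this case $W_1^T$ is Ornstein's distance $\bar d$, the least probability of the event $x_0\ne y_0$ under a joining (see \cite{VerK}).

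Throughout, a \textbf{simplex} is a nonempty compact metrizable Choquet simplex $K$. We denote by $\partial_eK$ the set of its extreme points, and by $\tilde x$ the unique probability measure on $\partial_eK$ with barycenter $x\in K$.

\begin{definition}
A metric $\rho$ on a simplex $K$ is \textbf{$p$-decomposable} if it is bounded, lower semicontinuous on $K\times K$, and
\begin{equation}\label{dec}
\rho(x,y)^p=W[\rho^p](\tilde x,\tilde y),\qquad x,y\in K.
\end{equation}
\end{definition}

The topology of $\rho$ may be much finer than that of $K$, and need not be separable. Zaev \cite[Theorem 6.1]{Zaev} proved that $W_p^T$ satisfies \eqref{dec}. Since a weak limit of joinings is a joining, $W_p^T$ is also lower semicontinuous. Thus it is $p$-decomposable.

\begin{question}
Is decomposability the only restriction? Does every decomposable distance on every simplex come from a dynamical system?
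\end{question}

Our main result says that the answer is affirmative after an arbitrarily small change of exponent. Moreover, minimal systems on two symbols suffice.

\begin{theorem}[Main theorem]\label{main}
Let $\rho$ be a $p$-decomposable distance on a simplex $K$, and let $\alpha\in(0,1)$. Then there exist a minimal binary subshift $X$ of zero entropy, an affine homeomorphism $\Phi\colon K\to\calP_T(X)$ and a constant $c>0$ such that
$$
\bar d(\Phi e,\Phi e')=c\,\rho(e,e')^\alpha\qquad\text{for all } e,e'\in\partial_eK .
$$
If $\rho\le1$, then $c$ can be chosen depending only on $\alpha$.
\end{theorem}

Call a metric on $K$ \textbf{dynamical} if an affine homeomorphism carries it to the distance $W_1^T$ of some compact system. The main theorem describes such metrics completely, both up to uniform approximation and up to uniform equivalence.

\begin{corollary}\label{cor}
Let $\rho$ be a metric on a simplex $K$.
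\begin{enumerate}
\item $\rho$ is a uniform limit of dynamical metrics if and only if it is $1$-decomposable.
\item $\rho$ is uniformly equivalent to a dynamical metric if and only if it is uniformly equivalent to a $p$-decomposable one for some $p$.
\end{enumerate}
In both statements minimal binary subshifts, with multiples of $\bar d$, suffice.
\end{corollary}

At the endpoint $\alpha=1$ the answer depends on the simplex. Recall that the Bauer simplexes are the spaces $\calP(M)$ of probability measures on compact metrizable spaces $M$.

\begin{theorem}\label{bauer}
Let $\rho$ be a bounded lower semicontinuous metric on a compact metrizable space $M$, and let $\eps\in(0,1)$. Then there exist a minimal binary subshift $X$ of zero entropy, an affine homeomorphism $\Phi\colon\calP(M)\to\calP_T(X)$ and $c>0$ such that
$$
(1-\eps)\,c\,W[\rho](m,m')\le\bar d(\Phi m,\Phi m')\le c\,W[\rho](m,m'),\qquad m,m'\in\calP(M).
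$$
\end{theorem}

For instance, take $M=[0,1]^\N$ with the product topology and the supremum metric. We obtain one minimal subshift whose ergodic measures contain \emph{every} bounded separable metric space, up to scaling and a factor $1-\eps$.

\begin{theorem}\label{sharp}
Both realization results are sharp.
\begin{enumerate}
\item There is a $1$-decomposable distance on a Bauer simplex which is not dynamical.
\item There is a $1$-decomposable distance on a simplex which is not bi-Lipschitz equivalent to any dynamical metric.
\end{enumerate}
\end{theorem}

The closest earlier result is the theorem of Downarowicz \cite{Dow} that every simplex is affinely homeomorphic to $\calP_T(X)$ for a minimal, in fact Toeplitz, binary subshift. Later refinements prescribe the entropy function \cite{DS} or the isomorphism types of ergodic measures \cite{Dow2}, or replace $\Z$ by other groups \cite{CP}. For recent work on $\bar d$ in topological dynamics see \cite{ADKL}, \cite{CKKK}. We know of no earlier realization theorem which prescribes the distances. Every simplex has a $1$-decomposable distance, namely the total variation distance between $\tilde x$ and $\tilde y$. Hence Theorem \ref{main} includes the realization of all simplexes by minimal subshifts.

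Kantorovich metrics on the levels of a projective limit of simplexes were used by Vershik \cite{Ver} to define the intrinsic metric of a graded graph. Simplexes with metrics that induce their topology are studied in \cite{Jac}. Andoni, Naor and Neiman \cite{ANN} proved that for $p>1$ the $1/p$-th power of every finite metric embeds almost isometrically in the $L^p$-Wasserstein space over $\R^3$. Our theorems are universality statements of a similar kind, but they are about the whole set of ergodic measures, together with its position in the simplex.

Section 2 collects the facts about simplexes that we need. In Section 3 a power of $\rho$ is represented as a limit of Kantorovich distances over finite metric spaces. In Section 4 we encode finite families of transport plans by binary words and assemble the words into a subshift. The difficulty is to create good joinings without creating better ones by accident. The estimates which exclude this are proved in Section 5 for the main theorem, and in Section 6 for Theorem \ref{bauer}. Section 7 contains the counterexamples.

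\section{Preliminaries: simplexes and decomposable distances}

We refer to \cite{Phelps} for Choquet theory. The space of continuous affine functions on $K$ is denoted by $A(K)$. Continuity always refers to the compact topology of $K$, and the Lipschitz property refers to $\rho$.

Let $\rho$ be a bounded lower semicontinuous pseudometric on a compact metrizable space. By Kantorovich duality \cite[Theorem 5.10]{Vil}, optimal plans exist, and $W[\rho](m,m')$ is the supremum of $\int\varphi\,dm-\int\psi\,dm'$ over continuous $\varphi,\psi$ with $\varphi(x)-\psi(y)\le\rho(x,y)$. The function $h(x)=\min_y(\psi(y)+\rho(x,y))$ is lower semicontinuous and $1$-Lipschitz, and $\varphi\le h\le\psi$. Therefore
\begin{equation}\label{KR}
W[\rho](m,m')=\sup\Big\{\int h\,d(m-m')\colon\ h\text{ is Borel and $1$-Lipschitz}\Big\}.
\end{equation}
In particular, $W[\rho]$ is a seminorm of $m-m'$. On a finite set, $W[\rho](m,m')\le\frac12\max\rho\cdot\|m-m'\|_1$.

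\begin{theorem}[Lazar, Lindenstrauss \cite{LL}]
Every simplex is the projective limit of a sequence of finite-dimensional simplexes with surjective affine maps.
\end{theorem}

Choose a preimage in $K$ for every vertex of the $k$-th simplex. This turns the $k$-th coordinate of $x\in K$ into a measure $R_kx\in\calP(K)$. The maps $R_k$ are continuous and affine, and the barycenter of $R_kx$ tends to $x$. The only measure whose barycenter is an extreme point $e$ is $\delta_e$, so $R_ke\to\delta_e$. By dominated convergence,
\begin{equation}\label{Rk}
R_kx=\int R_ke\,d\tilde x(e)\to\tilde x\quad\text{weakly, for every }x\in K.
\end{equation}
In particular, the affine map $x\mapsto\tilde x$ is Borel.

\begin{lemma}\label{p1}
If $\rho$ is $p$-decomposable, then $\rho_1(x,y):=W[\rho](\tilde x,\tilde y)$ is $1$-decomposable and coincides with $\rho$ on $\partial_eK$.
\end{lemma}
\begin{proof}
Only lower semicontinuity needs a proof. Let $x_n\to x$, $y_n\to y$, and let $\pi_n\in\Pi(\tilde x_n,\tilde y_n)$ be optimal. We may assume that $\rho_1(x_n,y_n)$ converges and that $\pi_n\to\pi\in\calP(K\times K)$. The marginals of $\pi$ have barycenters $x$ and $y$. By uniqueness of representing measures, $\int\tilde v\,d\pi(v,w)=\tilde x$ and $\int\tilde w\,d\pi(v,w)=\tilde y$. Since $\rho_1\le\rho$ by Jensen's inequality, \eqref{KR} gives $\rho_1(x,y)\le\int\rho\,d\pi\le\lim\rho_1(x_n,y_n)$.
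\end{proof}

\emph{Until the end of Section 6 we assume that $\rho$ is $1$-decomposable and $\rho\le1$.} Let $\Lip$ be the set of $1$-Lipschitz functions in $A(K)$. The next lemma is an affine counterpart of results on compact topometric spaces \cite{BY}.

\begin{lemma}\label{lip}
We have $\rho(x,y)=\sup_{g\in\Lip}(g(x)-g(y))$. Moreover, let $L,\delta>0$ and let $f\in A(K)$ satisfy $f(x)-f(y)\le L\rho(x,y)+\delta$ for all $x,y$. Then $\|f-Lg\|_\infty\le\delta$ for some $g\in\Lip$.
\end{lemma}
\begin{proof}
Let $V=\{v\in A(K)^*\colon v(1)=0\}$. Extend $v\in V$ to a signed measure on $K$ of the same norm, and take the barycenters of its positive and negative parts. This gives $v=t(x-y)$ with $x,y\in K$ and $t=\|v\|/2$. By convexity such a representation also exists with any larger $t$. The measure $t(\tilde x-\tilde y)$ depends only on $v$, and does so linearly. So by \eqref{KR} the formula $N(v)=t\rho(x,y)$ defines a norm on $V$.

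The set $B=\{v\in V\colon N(v)\le1\}$ meets the ball of radius $2t$ in the set $\{t(x-y)\colon t\rho(x,y)\le1\}$, which is weak$^*$ compact. By the Krein--\v Smulian theorem $B$ is weak$^*$ closed. Its polar in $A(K)$ is $\Lip$. The bipolar theorem gives $N(v)=\sup_{g\in\Lip}v(g)$, which is the first claim.

If the second claim fails, there is $v\in A(K)^*$ of norm one with $v(f)\ge\delta+L\sup_{g\in\Lip}v(g)$. Since $\Lip$ contains the constants, $v\in V$. Thus $v=(x-y)/2$ and $f(x)-f(y)\ge2\delta+L\rho(x,y)$, a contradiction.
\end{proof}

Fix a uniformly dense sequence $(g_k)$ in $\Lip$ and put $g^{(n)}=(g_1,\dots,g_n)$. Then
\begin{equation}\label{gn}
\|g^{(n)}(x)-g^{(n)}(y)\|_\infty\uparrow\rho(x,y).
\end{equation}
The functions $g_k$ separate points, so they generate the topology of $K$.

We shall also use the following form of Mazur's lemma.

\begin{lemma}\label{mazur}
Let $H_k\ge0$ be uniformly bounded upper semicontinuous functions on a compact metrizable space $Z$, tending to $0$ pointwise. For every $\delta>0$ some convex combination of them is at most $\delta$ everywhere.
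\end{lemma}
\begin{proof}
The compact sets $\{m\in\calP(Z)\colon\int H_k\,dm\ge\delta\}$ have empty intersection, hence so do the first $n$ of them for some $n$. Thus the convex set of vectors $(\int H_k\,dm)_{k\le n}$ misses $[\delta,\infty)^n$. A separating functional has nonnegative coefficients. After normalization they are the required weights.
\end{proof}

\section{Approximation of a distance by finite Kantorovich problems}

We identify the points of a finite set $F$ with the vertices of $\calP(F)\subset\R^F$.

\begin{definition}
A \textbf{diagram} consists of finite metric spaces $(F_n,r_n)$, $n\ge0$, where $F_0$ is a point, and affine maps $A_n\colon\calP(F_{n+1})\to\calP(F_n)$ whose matrices have positive rational entries. Its \textbf{limit} is the compact convex set of sequences $(x_n)$ with $x_n\in\calP(F_n)$ and $x_n=A_nx_{n+1}$.
\end{definition}

The limit is identified by the usual argument of approximate intertwining.

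\begin{lemma}\label{inter}
Suppose that a diagram and continuous affine maps $\phi_n\colon K\to\calP(F_n)$, $S_n\colon\calP(F_n)\to K$ satisfy, for all $n\ge0$, $i\in F_{n+1}$ and $x\in K$,
\begin{equation}\label{int}
\begin{gathered}
\|A_ni-\phi_nS_{n+1}i\|_1\le2^{-n},\qquad
\|\phi_nS_{n+1}\phi_{n+1}x-\phi_nx\|_1\le2^{-n},\\
\|g^{(n)}(S_{n+1}\phi_{n+1}x)-g^{(n)}(x)\|_\infty\le2^{-n}.
\end{gathered}
\end{equation}
Then there is an affine homeomorphism $x\mapsto(x_n)$ of $K$ onto the limit of the diagram such that $\|x_n-\phi_nx\|_1\le2^{2-n}$ and $S_nx_n\to x$.
\end{lemma}
\begin{proof}
We have $\|A_n\phi_{n+1}x-\phi_nx\|_1\le2^{1-n}$, and the maps $A_n$ do not increase $\ell_1$-distances. So the limit $x_n:=\lim_kA_n\cdots A_{k-1}\phi_kx$ exists uniformly in $x$, satisfies the stated bound, and defines a continuous affine map into the limit of the diagram. The third inequality gives $g_k(S_nx_n)\to g_k(x)$ for every $k$. Hence $S_nx_n\to x$, and the map is injective.

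Let $(p_n)$ belong to the limit and put $y=S_{k+1}p_{k+1}$. Then $\|\phi_ky-p_k\|_1\le2^{-k}$, so $\|y_n-p_n\|_1\le5\cdot2^{-k}$ for $n\le k$. Thus the image is dense. It is also compact.
\end{proof}

Fix $\beta\in(0,1)$. The assumption $\beta<1$ enters this section through an elementary fact: for any $\Lambda>0$ and $0\le b<b'$ there is $\delta>0$ such that
\begin{equation}\label{gauge}
\min\{\Lambda t,\ bt^\beta+\delta\}\le b't^\beta\qquad\text{for all }t\ge0.
\end{equation}
Indeed, the first term works on some interval $[0,t_0]$, and we take $\delta=(b'-b)t_0^\beta$. Powers of metrics play a similar role for approximation properties in \cite{Kal}.

\begin{lemma}\label{step}
Let $u\colon K\to\R^d$ be continuous, affine and Lipschitz. Let $\tau$ be a pseudometric on $K$ with $\tau(x,y)\le\|u(x)-u(y)\|_\infty$ and $\tau\le b\rho^\beta$ for some $b\in[0,1)$. For every $\eps>0$ there exist a finite metric space $(F,r)$, an affine map $S\colon\calP(F)\to K$, a continuous affine Lipschitz map $\phi\colon K\to\calP(F)$ and $b'<1$ such that
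\begin{gather*}
\|u(S\phi x)-u(x)\|_\infty\le\eps,\qquad W[r](\phi x,\phi y)\le b'\rho(x,y)^\beta,\\
\tau(Si,Sj)<r(i,j)\le1\quad\text{for }i\neq j.
\end{gather*}
The nonzero values of $r$ can be taken in any given dense subset of $(0,\infty)$.
\end{lemma}
\begin{proof}
Fix $b<b_1<b_2<b'<1$, and $L>0$ with $\|u(x)-u(y)\|_1\le L\rho(x,y)$.

\emph{Step 1: a continuous map which is not affine.} For $h>0$ let $F$ consist of the points of $h\Z^d$ at $\ell_\infty$-distance at most $h$ from $u(K)$. Choose $Si\in K$ with $\|u(Si)-i\|_\infty\le h$, extend $S$ affinely, and write $\tau(i,j)=\tau(Si,Sj)$. Then $\tau(i,j)\le3\|i-j\|_\infty$.

Let $U$ be uniform on $[0,1)^d$, and let $f(x)\in\calP(F)$ be the law of $I(x)=h\lfloor u(x)/h+U\rfloor$. We have
$$
\E I(x)=u(x),\quad \E\|I(x)-I(y)\|_1=\|u(x)-u(y)\|_1,\quad \tau(SI(x),x)\le2h.
$$
So $f$ is continuous, and $W[\tau](fx,fy)$ is at most both $3L\rho(x,y)$ and $b\rho(x,y)^\beta+4h$. By \eqref{gauge} we can fix $h\le\eps/2$ so that, with $L_1=L/h$,
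\begin{equation}\label{three}
\begin{gathered}
W[\tau](fx,fy)\le b_1\rho(x,y)^\beta,\qquad\|fx-fy\|_\infty\le L_1\rho(x,y),\\
\|u(Sfx)-u(x)\|_\infty\le h.
\end{gathered}
\end{equation}

\emph{Step 2: a continuous affine map.} Integrate \eqref{three} against an optimal plan between $\tilde x$ and $\tilde y$. By \eqref{dec} and Jensen's inequality, the map $x\mapsto\int f\,d\tilde x$ also satisfies \eqref{three}. By \eqref{Rk} it is the pointwise limit of the continuous affine maps $f_k(x)=\int f\,dR_kx$.

Let $H_k(x,y)$ be the least nonnegative number which has to be added to the right-hand sides of \eqref{three} to make the inequalities true for $f_k$ at $(x,y)$. These functions satisfy the assumptions of Lemma \ref{mazur}. The left-hand sides are convex in the map. So for any $\delta>0$ some convex combination $\bar f$ of the maps $f_k$ satisfies \eqref{three} with $\delta$ added on the right.

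\emph{Step 3: a Lipschitz map.} By Lemma \ref{lip}, each coordinate $\bar f_i$ is within $\delta$ of an $L_1$-Lipschitz function $f'_i\in A(K)$. Put
$$
f''_i=f'_i+\frac{1-\sum_jf'_j}{|F|},\qquad\phi x=\Big(\frac{f''_i(x)+2\delta}{1+2|F|\delta}\Big)_{i\in F}.
$$
Since $|f''_i-\bar f_i|\le2\delta$, the map $\phi$ takes values in $\calP(F)$, and $\|\phi x-\bar fx\|_1\le6|F|\delta$. Its coordinates are $2L_1$-Lipschitz. As $\tau\le1$, we get
$$
W[\tau](\phi x,\phi y)\le\min\big\{|F|L_1\rho(x,y),\ b_1\rho(x,y)^\beta+7|F|\delta\big\}.
$$
Neither $F$ nor $L_1$ depends on $\delta$. So for small $\delta$ this is at most $b_2\rho(x,y)^\beta$ by \eqref{gauge}, and also $\|u(S\phi x)-u(x)\|_\infty\le\eps$.

Finally, for $i\ne j$ put $r(i,j)=\tau(i,j)+\eps_{ij}$ with any numbers $\eps_{ij}=\eps_{ji}\in[\eps',2\eps']$. This is a metric. By \eqref{KR} an optimal plan for $\tau$ may leave the common part of two measures in place, so $W[r](m,m')\le W[\tau](m,m')+\eps'\|m-m'\|_1$. Since $\phi$ is Lipschitz and $\rho\le\rho^\beta$, it remains to take $\eps'$ small.
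\end{proof}

\begin{proposition}\label{model}
There exist a diagram with $r_n\le1$ and an affine homeomorphism $x\mapsto(x_n)$ of $K$ onto its limit such that
\begin{gather}
W[r_n](A_ni,A_nj)<r_{n+1}(i,j)\qquad\text{for distinct }i,j\in F_{n+1},\label{contr}\\
W[r_n^\beta](e_n,e'_n)\to\rho(e,e')^{\beta^2}\qquad\text{for }e,e'\in\partial_eK.\label{conv}
\end{gather}
The nonzero values of all $r_n$ can be taken in any given dense subset of $(0,\infty)$.
\end{proposition}
\begin{proof}
Put $\omega_n(t)=\frac n{n+1}\min\{t^\beta,nt\}$. These concave functions increase to $t^\beta$. Suppose that we have $(F_n,r_n)$ and a continuous affine Lipschitz map $\phi_n$ with $W[r_n](\phi_nx,\phi_ny)\le b_n\rho(x,y)^\beta$, $b_n<1$. For $n=0$ this is trivial. Apply Lemma \ref{step} to
$$
\tau(x,y)=\max\big\{W[r_n](\phi_nx,\phi_ny),\ \omega_n(\|g^{(n)}(x)-g^{(n)}(y)\|_\infty)\big\},
$$
taking for $u$ a large multiple of $(\phi_n,g^{(n)})$. For small $\eps$ we obtain $F_{n+1}$, $r_{n+1}$, $S_{n+1}$, $\phi_{n+1}$ satisfying the last two inequalities in \eqref{int}. The strict inequality \eqref{contr} holds with $\phi_nS_{n+1}$ in place of $A_n$. A sufficiently close positive rational stochastic matrix $A_n$ therefore satisfies \eqref{contr} and the first inequality in \eqref{int}. Lemma \ref{inter} provides the homeomorphism.

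By Jensen's inequality, $W[r_n^\beta](e_n,e_n')\le(\rho(e,e')^\beta+2^{2-n})^\beta$. Conversely, the image of the measure $e_n$ under $S_n\colon F_n\to K$ has barycenter $S_ne_n\to e$, so it converges to $\delta_e$. The same holds for $e'$. Hence the images of any plans between $e_n$ and $e_n'$ converge to $\delta_{(e,e')}$. For $n>k$ we have $r_n(i,j)\ge\omega_k(\|g^{(k)}(S_ni)-g^{(k)}(S_nj)\|_\infty)$. It follows that
$$
\liminf_nW[r_n^\beta](e_n,e_n')\ge\omega_k\big(\|g^{(k)}(e)-g^{(k)}(e')\|_\infty\big)^\beta.
$$
Let $k\to\infty$ and use \eqref{gn}.
\end{proof}

\section{Coding of transport plans by binary words}

For words $u,v\in\{-1,1\}^L$ put $\la u,v\ra=\frac1L\sum_tu_tv_t$. The proportion of places where they differ is $(1-\la u,v\ra)/2$.

\begin{definition}
A set $\calC\subseteq\{-1,1\}^L$ is \textbf{separated} if $\calC=-\calC$ and $\la u,w\ra\le1/2$ whenever $u,v,v'\in\calC$ and $w$ is a subword of $vv'$ of length $L$ beginning at one of the places $2,\dots,L$.

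A \textbf{system of plans} on $\calC$, indexed by a finite set $F$ of \emph{types}, consists of rational measures $p_i\in\calP(\calC)$, invariant under $u\mapsto-u$, and rational plans $Q_{ij}\in\Pi(p_i,p_j)$. We require that $Q_{ji}$ is the transpose of $Q_{ij}$ and that $Q_{ii}$ is diagonal.

A \textbf{code} over $F$ is a separated set $\calC=\bigsqcup_{i\in F}\calC(i)$ with a system of plans in which $p_i$ is uniform on $\calC(i)$.
\end{definition}

A \textbf{route} from $i_0$ to $i_k$ is any sequence $\bi=(i_0,\dots,i_k)$ in $F$. Its $t$-th step is \emph{trivial} if $i_{t-1}=i_t$. For a system of plans define the \textbf{correlation}
$$
C(\bi):=\E\la u_0,u_k\ra,
$$
where $u_0,\dots,u_k$ is the Markov chain in which $(u_{t-1},u_t)$ has law $Q_{i_{t-1}i_t}$. Trivial steps do not affect it.

The next lemma turns any system of plans into a code. Its point is part (3): two new words can be close only if some route accounts for it.

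\begin{lemma}[Coding lemma]\label{coding}
Let $(p_i,Q_{ij})_{i,j\in F}$ be a system of plans on a separated set $\calC\subseteq\{-1,1\}^L$. Let $\theta_{ij}=\theta_{ji}\in(0,1)$ be rational for $i\ne j$, let $\theta_{ii}=1$, and put
$$
D(\bi):=C(\bi)\prod_t\theta_{i_{t-1}i_t}.
$$
For every $\delta\in(0,1)$ there is a code $\calC'$ over $F$, with correlation $C'$, such that:
\begin{enumerate}
\item every word of $\calC'(i)$ is a concatenation of words of $\calC$, with frequencies exactly $p_i$;
\item $|C'(\bi)-D(\bi)|\le\delta$ for all routes, and $C'(\bi)=D(\bi)$ if $\bi$ has at most one nontrivial step;
\item if $u\in\calC'(i)$ and $v\in\calC'(j)$, then either $|\la u,v\ra|\le1/2$, or $|\la u,v\ra|=|D(\bi)|$ for some route $\bi$ from $i$ to $j$.
\end{enumerate}
The words of $\calC'$ can be made arbitrarily long without changing their number.
\end{lemma}

The proof combines a finite model of a Markov chain on a tree (compare \cite{Bow}) with the mod $2$ homology cover of a graph, whose metric properties were exploited in \cite{AGS}, \cite{Ost}.

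\begin{proof}
Choose integers $R\ge2$ and $m$ such that $\theta_{ij}^R\le\delta/4$ for $i\ne j$, and $m\ge6R^2/\delta$.

\emph{Step 1: a graph with random labels.} Take the free group with $m$ generators $a_{ij,1},\dots,a_{ij,m}$ for each unordered pair of distinct types, with the convention $a_{ji,l}=a_{ij,l}^{-1}$. By residual finiteness, it has a finite quotient $\Gamma$ in which no nonempty reduced word of length at most $R$ is trivial. Let $G_0$ be the graph on $F\times\Gamma$ in which $(i,\gamma)$ is joined to $(j,\gamma a_{ij,l})$. It has no cycles of length at most $R$. Each vertex of type $i$ has exactly $m$ neighbours of each type $j\ne i$.

Let $B$ be a finite set whose size is a common denominator of all $Q_{ij}$. Choose maps $h_i\colon B\to\calC$ sending the uniform measure to $p_i$. Let $\Sigma_{ij}$ be the set of permutations $\sigma$ of $B$ for which $(h_i,h_j\circ\sigma)$ has law $Q_{ij}$. It is nonempty, and $\Sigma_{ji}=\Sigma_{ij}^{-1}$. It is also invariant under right multiplication by permutations preserving $h_i$. Hence for fixed $b\in B$ and uniform $\sigma\in\Sigma_{ij}$,
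\begin{equation}\label{perm}
h_j(\sigma b)\ \text{ has law }\ Q_{ij}(\,\cdot\mid h_i(b)).
\end{equation}

Let $\Xi$ be the set of all assignments $\chi$ of a permutation $\chi_{vw}\in\Sigma_{ij}$ to each oriented edge $vw$ of $G_0$ with types $i,j$, subject to $\chi_{wv}=\chi_{vw}^{-1}$. Consider the pairs $(v,\psi)$, where $v$ is a vertex of $G_0$ and $\psi$ is a map from $\Xi$ to the permutations of $B$. Join $(v,\psi)$ to $(w,\psi')$ if $vw$ is an edge and $\psi'(\chi)=\chi_{vw}\psi(\chi)$ for all $\chi$. This is a finite covering of $G_0$. Let $G$ be one of its connected components. It inherits the types, the numbers of neighbours, and the absence of short cycles.

Choose $(\chi,b)\in\Xi\times B$ uniformly. Give a vertex $g=(v,\psi)$ of type $i$ the label $f_g=h_i(\psi(\chi)b)\in\calC$. The point $\psi(\chi)b$ is uniform and independent of $\chi$. A simple path in $G$ with at most $R$ edges projects to a path in $G_0$ with distinct edges, and these carry independent permutations. By \eqref{perm}, the labels along such a path form the Markov chain of the corresponding route.

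\emph{Step 2: random signs.} Give the edges $e$ of $G$ independent signs $\xi_e=\pm1$, independent of the labels. The mean of $\xi_e$ is $\theta_e:=\theta_{ij}$, where $i,j$ are the types of the ends of $e$. All these variables are defined on a finite probability space $\Omega$ with rational weights.

For a set $z$ of edges let $\partial z$ be the set of vertices of odd degree in $z$. Fix a vertex $g_0$. Let $Z$ be the set of triples $\zeta=(g,z,\epsilon)$ with $\partial z=\{g\}\triangle\{g_0\}$ and $\epsilon=\pm1$. The type of $\zeta$ is the type of $g$. All types occur, since $G$ is connected. If $\zeta$ has type $i$, the random word
$$
U_\zeta=\epsilon\Big(\prod_{e\in z}\xi_e\Big)f_g
$$
has law $p_i$. For two triples put $y=z\triangle z'$. Then
\begin{equation}\label{corr}
\E\la U_\zeta,U_{\zeta'}\ra=\epsilon\epsilon'\Big(\prod_{e\in y}\theta_e\Big)\E\la f_g,f_{g'}\ra.
\end{equation}
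If $|y|\ge R$, this is at most $\delta/4$ in absolute value. If $|y|\le R$, then $y$ is a forest with $\partial y=\{g\}\triangle\{g'\}$. So it is a simple path from $g$ to $g'$, empty if $g=g'$, and \eqref{corr} equals $\epsilon\epsilon'D(\bi)$ for the route $\bi$ of this path. Note also that \eqref{corr} is less than $1$ if $\zeta\ne\zeta'$.

\emph{Step 3: the words.} Take $\omega_1,\dots,\omega_N\in\Omega$ whose empirical distribution is exactly the measure on $\Omega$, and put
$$
w_\zeta=U_\zeta(\omega_1)U_\zeta(\omega_2)\cdots U_\zeta(\omega_N).
$$
Let $\calC'(i)$ consist of the words $w_\zeta$ of type $i$. Then $\la w_\zeta,w_{\zeta'}\ra$ equals \eqref{corr}. So the words are distinct, and (1) and (3) hold. Clearly $\calC'(i)=-\calC'(i)$.

We choose the sequence so that $\calC'$ is separated. Shifts not divisible by $L$ cause no problem, because $\calC$ is separated. For a shift $sL$ with $0<s<N$ we have to bound
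$$
\frac1N\sum_{t\le N-s}\la U_\zeta(\omega_t),U_{\zeta'}(\omega_{t+s})\ra+\frac1N\sum_{t>N-s}\la U_\zeta(\omega_t),U_{\zeta''}(\omega_{t+s-N})\ra .
$$
First take the $\omega_t$ independently at random. The expression has mean zero, since the measures $p_i$ are symmetric. It changes by at most $4/N$ when one $\omega_t$ is changed. By the bounded differences inequality \cite{McD}, it exceeds $1/4$ with probability at most $e^{-N/128}$. There are at most $N|Z|^3$ such expressions. Let $N$ be a large multiple of the denominators of the weights of $\Omega$. By the law of large numbers, with positive probability all the expressions are at most $1/4$ and the empirical distribution can be made exact by changing at most $N/16$ terms. After this change all the expressions are at most $1/2$.

\emph{Step 4: the plans.} From a triple $(g,z,\epsilon)$ of type $i$, choose uniformly one of the $m$ edges $e=gg'$ leading to type $j\ne i$, and move to $(g',z\triangle\{e\},\epsilon)$. This relation between triples is symmetric and $m$-regular. So it defines rational plans $Q'_{ij}$ between the uniform measures, and $Q'_{ji}$ is the transpose of $Q'_{ij}$.

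Consider a route with $k$ nontrivial steps, and delete the trivial ones. Its Markov chain projects to a random walk on $G$. The set $y$ in \eqref{corr} consists of the edges traversed an odd number of times, and $\epsilon\epsilon'=1$.

Let $k\le R$. The walk backtracks with probability at most $R/m$, and never does so if $k\le1$. If it does not backtrack, it is a simple path and \eqref{corr} equals $D(\bi)$. This gives (2).

Let $k>R$. Then $|D(\bi)|\le\delta/4$. Look at the last $R$ steps. If $|y|\ge2R$ before them, then $|y|\ge R$ at the end. Otherwise $|y|<3R$ during these steps, so each of them increases $|y|$ with conditional probability at least $1-3R/m$. In both cases $|y|\ge R$ at the end with probability at least $1-3R^2/m\ge1-\delta/2$. Hence $|C'(\bi)|\le3\delta/4$, and (2) follows.
\end{proof}

We now apply the lemma along a diagram. Suppose that the following data are given.
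\begin{itemize}
\item Symmetric rational functions $s_n\colon F_n\times F_n\to[0,1/2]$, vanishing exactly on the diagonal.
\item For each $n$ and $i,j\in F_{n+1}$, a rational plan $P_{ij}\in\Pi(A_ni,A_nj)$, where $P_{ji}$ is the transpose of $P_{ij}$, $P_{ii}$ is diagonal, and
\begin{equation}\label{mij}
m_{ij}:=\int s_n\,dP_{ij}<s_{n+1}(i,j)\qquad\text{for }i\ne j.
\end{equation}
\item Accuracies $\delta_n\in(0,1)$.
\end{itemize}
Let $\calC_0=\{-1,1\}$. Given a code $\calC_n$ over $F_n$, with plans $(p^n_h,Q^n_{hh'})$ and correlation $C_n$, define for $i,j\in F_{n+1}$
\begin{gather*}
p_i=\sum_h(A_ni)(h)\,p^n_h,\qquad Q_{ij}=\sum_{h,h'}P_{ij}(h,h')\,Q^n_{hh'},\\
\theta_{ij}=\frac{1-s_{n+1}(i,j)}{1-m_{ij}}.
\end{gather*}
Lemma \ref{coding} with $\delta=\delta_n$ gives a code $\calC_{n+1}$ over $F_{n+1}$. We take the lengths $L_n$ of the words so large that $L_n^{-1}\log|\calC_n|\to0$.

The function $D$ of the lemma is now
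\begin{equation}\label{rec}
D_{n+1}(\bi)=\Big(\prod_t\theta_{i_{t-1}i_t}\Big)\,\E\,C_n(h_0,\dots,h_k),
\end{equation}
where $h_0,\dots,h_k$ is the Markov chain in $F_n$ in which $(h_{t-1},h_t)$ has law $P_{i_{t-1}i_t}$. By induction and the choice of $\theta_{ij}$,
\begin{equation}\label{edge}
C_n(i,j)=1-s_n(i,j).
\end{equation}

Let $X$ be the set of all $x\in\{-1,1\}^\Z$ such that every finite subword of $x$ occurs in a word of some $\calC_n$.

\begin{proposition}\label{shift}
The set $X$ is a minimal subshift of zero entropy. There is an affine homeomorphism $\mu\mapsto(\mu_n)$ of $\calP_T(X)$ onto the limit of the diagram. Suppose that for some $\vartheta\in(0,1]$, all $n\ge1$ and all routes in $F_n$,
\begin{equation}\label{noshort}
|D_n(i_0,\dots,i_k)|\le1-\vartheta\,s_n(i_0,i_k).
\end{equation}
Then for all $\mu,\nu\in\calP_T(X)$,
$$
\vartheta\limsup_nW[s_n](\mu_n,\nu_n)\le2\bar d(\mu,\nu)\le\liminf_nW[s_n](\mu_n,\nu_n).
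$$
\end{proposition}
\begin{proof}
Since $A_n$ has positive entries, every word of $\calC_n$ occurs in every word of $\calC_{n+1}$. By compactness, $X$ is nonempty and every $x\in X$ is a concatenation of words of $\calC_n$, which we call its \emph{$n$-blocks}. Since $\calC_n$ is separated, its words occur in $x$ at no other positions. So the $n$-blocks are uniquely determined, and they subdivide the $(n+1)$-blocks. Every word of every $\calC_n$ occurs in every $x\in X$, so $X$ is minimal. It has at most $L_n|\calC_n|^{k+1}$ words of length $kL_n$, so its entropy is zero.

For $\mu\in\calP_T(X)$ let $\mu_n$ be the law of the type of the $n$-block containing the origin. By part (1) of Lemma \ref{coding}, the block itself has law $\sum_h(A_n\mu_{n+1})(h)p_h^n$. Hence $\mu_n=A_n\mu_{n+1}$, and $\mu_n$ determines the law of the block. The measure of a cylinder is the limit of the mean frequency of the corresponding word in the $n$-block. Therefore the continuous affine map $\mu\mapsto(\mu_n)$ is injective.

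For each $u\in\calC_n$ fix $x^u\in X$ in which $u$ begins at the origin. Let $(\mu_n)$ be any point of the limit. Take $u$ with law $\sum_h\mu_n(h)p^n_h$, and an independent $t$ uniform in $\{0,\dots,L_n-1\}$. For $k\le n$, the type of the $k$-block of $T^tx^u$ at the origin has law $\mu_k$. So any limit point of the laws of $T^tx^u$, as $n\to\infty$, is an invariant measure with the given sequence. This proves surjectivity. By injectivity these laws converge.

For the upper bound take an optimal plan $P\in\Pi(\mu_n,\nu_n)$ for the cost $s_n$, and a pair $(u,v)$ with law $\sum P(i,j)Q^n_{ij}$. By \eqref{edge}, the pair $(x,y)=(T^tx^u,T^tx^v)$ satisfies $\E(1-x_0y_0)=W[s_n](\mu_n,\nu_n)$. All limit points of its laws are joinings of $\mu$ and $\nu$.

For the lower bound let $(x,y)$ be distributed according to any joining. Let $i,j$ be the types of the $n$-blocks of $x,y$ at the origin; they have laws $\mu_n,\nu_n$. Let $u$ be this block of $x$, and let $w$ be the subword of $y$ at the same places. By invariance $\E x_0y_0=\E\la u,w\ra$. If $w$ is not an $n$-block of $y$, then $\la u,w\ra\le1/2$. If it is, part (3) of Lemma \ref{coding} and \eqref{noshort} apply. Since $s_n\le1/2$, in all cases $1-\la u,w\ra\ge\vartheta s_n(i,j)$. Take expectations.
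\end{proof}

\section{Realization of powers of a distance}

It remains to verify \eqref{noshort}. Heuristically, the $t$-th step of a route destroys a random proportion $a_t$ of the correlation. The danger is that all steps act on the same small part of a word, so that their effects do not add up. We exclude it by an $L^q$ bound on $a_t$ which passes from each level to the next.

Put
$$
\beta=\sqrt\alpha,\qquad\eta=\frac{1-\beta}2,\qquad\frac1q=\frac{1+\beta}2=1-\eta,
$$
and fix $\kappa>0$ with $4(2\kappa)^\eta\le\eta$. In particular $\kappa<1/2$. For $\sigma_1,\dots,\sigma_k\in[0,\kappa]$ let
$$
\Psi(\sigma)=\min\Big\{\kappa,\ \sum_t\sigma_t-\max_t\sigma_t\Big\}.
$$
This function is a minimum of nondecreasing affine functions, so it is concave and nondecreasing.

\begin{definition}
A real number $D$ is \textbf{$\eps$-admissible} for $\sigma=(\sigma_1,\dots,\sigma_k)$ if there are random variables $a_1,\dots,a_k\in[0,1]$, not necessarily independent, such that
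$$
\E a_t=\sigma_t,\qquad\|a_t\|_{L^q}\le4\sigma_t,\qquad\Big|D-\E\prod_t(1-a_t)\Big|\le\eps\Psi(\sigma).
$$
\end{definition}

\begin{lemma}\label{adm}
If $D$ is $\eta$-admissible for $\sigma$, then
$$
|D|\le1-\min\Big\{\kappa,\ \Big(\sum_t\sigma_t^{1/\beta}\Big)^\beta\Big\}.
$$
\end{lemma}
\begin{proof}
We have $D\ge-\eta\kappa\ge-(1-\kappa)$, so only the upper bound is needed. We may assume that $\sigma_1$ is the largest entry and that it is positive. Put $\sigma'=\sum_{t\ge2}\sigma_t$. By concavity of the power function,
$$
\Big(\sum_t\sigma_t^{1/\beta}\Big)^\beta\le\sigma_1+\beta\sigma_1^{1-1/\beta}\sum_{t\ge2}\sigma_t^{1/\beta}\le\sigma_1+\beta\sigma'.
$$
Let $Y_t=1-\prod_{l\le t}(1-a_l)\in[0,1]$, so that $Y_t=Y_{t-1}+a_t(1-Y_{t-1})$. If $\E Y_k\ge2\kappa$, then $D\le1-2\kappa+\eta\kappa\le1-\kappa$. Otherwise $\E Y_t\le2\kappa$ for all $t$, and H\"older's inequality gives
$$
\E\,a_tY_{t-1}\le\|a_t\|_{L^q}(\E Y_{t-1})^\eta\le4(2\kappa)^\eta\sigma_t\le\eta\sigma_t.
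$$
Hence $\E Y_k\ge\sigma_1+(1-\eta)\sigma'$, and $D\le1-\sigma_1-(1-2\eta)\sigma'=1-\sigma_1-\beta\sigma'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{p1} and scaling we may assume that $p=1$ and $\rho\le1$. Take the diagram of Proposition \ref{model}, with values of $r_n$ such that $s_n:=\kappa r_n^\beta$ is rational. Let $P_{ij}\in\Pi(A_ni,A_nj)$ be optimal for the cost $r_n$. We take it to be a vertex of the transportation polytope, so that it is rational, and we take $P_{ji}$ to be its transpose. By \eqref{contr}, for $i\ne j$,
$$
m_{ij}\le\|s_n\|_{L^{1/\beta}(P_{ij})}=\kappa\Big(\int r_n\,dP_{ij}\Big)^\beta<s_{n+1}(i,j).
$$
So \eqref{mij} holds. Interpolating between $L^1$ and $L^{1/\beta}$, we also get
\begin{equation}\label{Lq}
\|s_n\|_{L^q(P_{ij})}\le\big(m_{ij}\,s_{n+1}(i,j)\big)^{1/2}\le\tfrac12\big(m_{ij}+s_{n+1}(i,j)\big).
\end{equation}
Put $\eta_n=(1-2^{-n})\eta$. Build the codes with accuracies such that $\delta_n\le(\eta_{n+1}-\eta_n)s_{n+1}(i,j)$ for all $i\neq j$.

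We claim that for every route $\bi$ in $F_n$ the number $C_n(\bi)$ is $\eta_n$-admissible for $(s_n(i_{t-1},i_t))_t$, and that for $n\ge1$ so is $D_n(\bi)$. For $n=0$ take $a_t=0$.

Assume the claim for $n$. Let $\bi$ be a route in $F_{n+1}$, and let $(h_t)$ be the chain in \eqref{rec}. Write $\sigma_t$, $m_t$, $\theta_t$ for the values of $s_{n+1}$, $m$, $\theta$ at $(i_{t-1},i_t)$, and put $\lambda_t=s_n(h_{t-1},h_t)$. Conditionally on $(h_t)$, choose the variables $a_t$ given by the claim for $C_n(h_0,\dots,h_k)$. Then $\E a_t=m_t$, and by \eqref{Lq}
$$
\|a_t\|_{L^q}\le4\|\lambda_t\|_{L^q}\le2(m_t+\sigma_t).
$$
Put $a'_t=1-\theta_t(1-a_t)\in[0,1]$. By the definition of $\theta_t$ we have $\E a'_t=\sigma_t$ and $1-\theta_t\le2(\sigma_t-m_t)$. Since $a_t'\le a_t+1-\theta_t$,
$$
\|a'_t\|_{L^q}\le2(m_t+\sigma_t)+2(\sigma_t-m_t)=4\sigma_t.
$$
By \eqref{rec} and the properties of $\Psi$,
$$
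\Big|D_{n+1}(\bi)-\E\prod_t(1-a'_t)\Big|\le\eta_n\,\E\Psi(\lambda)\le\eta_n\Psi(m)\le\eta_n\Psi(\sigma).
$$
So $D_{n+1}(\bi)$ is $\eta_n$-admissible. If $\bi$ has at most one nontrivial step, then $C_{n+1}(\bi)=D_{n+1}(\bi)$. Otherwise $\Psi(\sigma)$ is at least the smallest positive value of $s_{n+1}$, and
$$
|C_{n+1}(\bi)-D_{n+1}(\bi)|\le\delta_n\le(\eta_{n+1}-\eta_n)\Psi(\sigma).
$$
This proves the claim.

Since $r_n$ is a metric bounded by $1$, Lemma \ref{adm} gives
$$
|D_n(\bi)|\le1-\kappa\min\Big\{1,\ \sum_tr_n(i_{t-1},i_t)\Big\}^\beta\le1-s_n(i_0,i_k).
$$
This is \eqref{noshort} with $\vartheta=1$. Propositions \ref{model} and \ref{shift} identify both $K$ and $\calP_T(X)$ with the limit of the diagram, and this defines $\Phi$. By \eqref{conv}, for extreme points $e,e'$,
$$
2\bar d(\Phi e,\Phi e')=\lim_n\kappa\,W[r_n^\beta](e_n,e_n')=\kappa\,\rho(e,e')^\alpha.
$$
The theorem holds with $c=\kappa/2$.
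\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Dynamical metrics are $1$-decomposable, and this property passes to uniform limits. Conversely, let $\rho$ be $p$-decomposable; we may assume that $\rho\le1$. Apply Theorem \ref{main}. Formula \eqref{dec} for $\bar d$ gives $\bar d(\Phi x,\Phi y)=c\,W[\rho^\alpha](\tilde x,\tilde y)$. By \eqref{dec} for $\rho$ and Jensen's inequality,
$$
\rho(x,y)^p\le c^{-1}\bar d(\Phi x,\Phi y)\le\rho(x,y)^\alpha,\qquad x,y\in K.
$$
The metric in the middle is dynamical. It is uniformly equivalent to $\rho$, and for $p=1$ it tends to $\rho$ uniformly as $\alpha\to1$.
\end{proof}

\section{Realization of distances on Bauer simplexes}

For $\alpha=1$ the $L^q$ estimate is not available. On a Bauer simplex we can replace it by a law of large numbers. For this we need plans in which the mean displacement hardly depends on the starting point. They come from a random rounding based on a box spline (see \cite{BHR}). In this section $\|\cdot\|$ is the $\ell_\infty$-norm.

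\begin{lemma}\label{round}
Let $d\in\N$ and $\eta,H>0$. There exist a rational $h\in(0,H]$ and a map $\nu\colon\R^d\to\calP(h\Z^d)$ with the following properties, where $\ell=\|x-y\|$.
\begin{enumerate}
\item $\nu(x)$ is supported within distance $H$ of $x$, and $\|\nu(x)-\nu(y)\|_1\le2\ell/h$.
\item For rational $x,y$ there is a random pair $(I,J)$, whose law is a rational element of $\Pi(\nu(x),\nu(y))$, such that $\lambda=\|I-J\|$ satisfies
$$
\E\lambda=\ell,\qquad\E\big|\E[\lambda\mid I]-\ell\big|\le2\eta\ell,\qquad\E\big|\E[\lambda\mid J]-\ell\big|\le2\eta\ell.
$$
\end{enumerate}
\end{lemma}
\begin{proof}
By scaling, it suffices to do this for $h=1$ and some $H$ depending on $d$ and $\eta$. Let $U_\sigma$, $\sigma\in\{-1,1\}^d$, be uniform on $[0,1)$, and let $V$ be uniform on $\{1,\dots,N\}^d$, all independent. Let $\nu(x)$ be the law of
$$
I=I_0+V,\qquad I_0=\Big\lfloor x+\sum_\sigma U_\sigma\sigma\Big\rfloor.
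$$
It is supported within $2^d+1+N$ of $x$.

Write $y-x=\sum t_\sigma\sigma$ with $t_\sigma\ge0$ and $\sum t_\sigma=\ell$; the $t_\sigma$ can be taken rational if $x,y$ are. The fractional part $U'_\sigma$ of $U_\sigma-t_\sigma$ is uniform, and $N_\sigma=t_\sigma+U'_\sigma-U_\sigma$ is a nonnegative integer with mean $t_\sigma$. Define $J$ in the same way as $I$, from $y$, $(U'_\sigma)$ and $V$. Then $J-I=\sum N_\sigma\sigma$. The triangle inequality gives $\E\lambda\le\ell$, and Jensen's inequality gives $\E\lambda\ge\ell$. In particular $I\ne J$ with probability at most $\ell$, which proves (1). For rational $x,y$ the law of $(I,J)$ is rational, being given by volumes of rational polytopes.

Let $B$ be the intersection of the boxes $i+\{1,\dots,N\}^d$ over all possible values $i$ of $I_0$. If $N$ is large, depending only on $d$ and $\eta$, then $|B|\ge(1-\eta)N^d$. For $b\in B$ the event $I=b$ has probability $N^{-d}$ conditionally on $(U_\sigma)$, so it is independent of $\lambda$. Thus $\E[\lambda\mid I]=\ell$ on $\{I\in B\}$, and the integral of $\lambda+\ell$ over $\{I\notin B\}$ is at most $2\eta\ell$. The same argument applies to $J$.
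\end{proof}

\begin{proof}[Proof of Theorem \ref{bauer}]
Assume that $\rho\le1$. The metric $W[\rho]$ on $K=\calP(M)$ is $1$-decomposable, so the functions $g^{(n)}$ are available. Fix a positive rational $\kappa\le\eps/4$. Fix positive rational numbers $\eta_n\le2^{-n-2}$, $n\ge0$, with $10\sum_n\sqrt{\eta_n}\le\kappa$.

\emph{Step 1: the diagram.} For $n=1,2,\dots$ apply Lemma \ref{round} with $d=n$, $\eta=\eta_n$ and $H=H_n$, obtaining $h_n$ and $\nu_n$. Here we choose $H_n\le\eta_n$ successively so that $H_{n+1}\le2^{-n-3}h_n$. Let $F_n$ consist of the points of $h_n\Z^n$ within $2H_n$ of $g^{(n)}(M)$, and let $r_n(i,j)=\|i-j\|\le2$. For $i\in F_{n+1}$ let $i'$ be its projection to $\R^n$. The measure $\nu_n(i')$ is supported in $F_n$. Put
$$
A_ni=(1-\eta_n)\nu_n(i')+\eta_n\upsilon_n,
$$
where $\upsilon_n$ is uniform on $F_n$. The map $A_0$ is trivial.

For $e\in M$ put $\phi_ne=\nu_n(g^{(n)}(e))$, and extend $\phi_n$ to $K$ by integration. Choose $S_ni\in M$ with $\|g^{(n)}(S_ni)-i\|\le2H_n$. The measure $S_{n+1}\phi_{n+1}e$ is carried by points $e'$ with $\|g^{(n)}(e')-g^{(n)}(e)\|\le3H_{n+1}$. So for $n\ge1$ the three quantities in \eqref{int} are at most
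$$
2\eta_n+4H_{n+1}/h_n,\qquad6H_{n+1}/h_n,\qquad3H_{n+1},
$$
and for $n=0$ they vanish. Lemma \ref{inter} identifies $K$ with the limit of the diagram. Since $\phi_ne$ is supported within $H_n$ of $g^{(n)}(e)$, formula \eqref{gn} gives
\begin{equation}\label{convB}
W[r_n](e_n,e'_n)\to\rho(e,e'),\qquad e,e'\in M.
\end{equation}

\emph{Step 2: the plans.} Let $s_n=\kappa r_n\le2\kappa$. For each unordered pair of distinct $i,j\in F_{n+1}$, let $P_{ij}$ be the mixture, with weights $1-\eta_n$ and $\eta_n$, of the plan of Lemma \ref{round} for $i',j'$ and the diagonal plan of $\upsilon_n$. Let $(I,J)$ have law $P_{ij}$, and write
$$
\lambda=s_n(I,J),\qquad\ell=\kappa\|i'-j'\|\le\sigma=s_{n+1}(i,j).
$$
Then $m_{ij}=(1-\eta_n)\ell<\sigma$, so \eqref{mij} holds. We have $0\le\lambda\le\ell+2\kappa H_n$, so $\operatorname{Var}\lambda\le m_{ij}(\eta_n\ell+2\kappa H_n)$. Conditioning in addition on the component of the mixture, we get $\E|\E[\lambda\mid I]-\ell|\le3\eta_n\ell$. Hence
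\begin{equation}\label{var}
\operatorname{Var}\lambda\le\eta_n\sigma,\qquad\E\big|\E[\lambda\mid I]-m_{ij}\big|\le4\eta_n\sigma.
\end{equation}
The same holds for the transposed plan. For $n=0$ we have $\lambda=0$, and all this is trivial.

\emph{Step 3: routes.} Let $f(t)=1-e^{-t}$ and $\vartheta_n=\prod_{l<n}(1-10\sqrt{\eta_l})\ge1-\kappa$. For a route in $F_n$ put $s=\sum_ts_n(i_{t-1},i_t)$. We claim that the accuracies can be chosen so that
\begin{equation}\label{expo}
|C_n(\bi)|\le1-\vartheta_nf(s),
\end{equation}
and that for $n\ge1$ the same bound holds for $D_n$. For $n=0$ we have $s=0$.

Assume \eqref{expo} for $n$. Take a route in $F_{n+1}$, with $\sigma_t,m_t,\theta_t,\lambda_t$ defined as in Section 5, so that $s=\sum\sigma_t$. Since $\theta_t\le e^{-(\sigma_t-m_t)}\le1$, formula \eqref{rec} gives
$$
|D_{n+1}(\bi)|\le1-\vartheta_n\E f(Y),\qquad Y:=s+\sum_t(\lambda_t-m_t)\ge0.
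$$
Let $\bar\lambda_t$ be the conditional mean of $\lambda_t$ given the state of the chain at time $t-1$. Then $Y-s=N+N'$, where $N=\sum(\lambda_t-\bar\lambda_t)$ and $N'=\sum(\bar\lambda_t-m_t)$. By the Markov property $N$ is a sum of martingale differences. So by \eqref{var},
$$
\E N=0,\qquad\E N^2\le\eta_ns,\qquad\E|N'|\le4\eta_ns.
$$
Suppose that $s\le1$. Extend $f$ by $f(t)=t$ for $t<0$. Both $f$ and $f'$ are then $1$-Lipschitz, and $s\le2f(s)$. Hence
$$
\E f(Y)\ge f(s)-\tfrac12\E N^2-\E|N'|\ge(1-9\eta_n)f(s).
$$
Suppose that $s\ge1$. By concavity and monotonicity, $f(Y)\ge f(s)(1-|Y-s|/s)$. Hence $\E f(Y)\ge(1-\sqrt{\eta_n}-4\eta_n)f(s)$.

In both cases $|D_{n+1}(\bi)|\le1-\vartheta_n(1-9\sqrt{\eta_n})f(s)$. Choose $\delta_n$ so that $\delta_n\le\vartheta_n\sqrt{\eta_n}f(s_{n+1}(i,j))$ for all $i\ne j$. Then part (2) of Lemma \ref{coding} gives \eqref{expo} for $n+1$.

By the triangle inequality $s\ge s_n(i_0,i_k)$, and $f(t)\ge(1-\kappa)t$ on $[0,2\kappa]$. So \eqref{noshort} holds with $\vartheta=(1-\kappa)^2\ge1-\eps$. Proposition \ref{shift} and \eqref{convB} give the required inequalities for Dirac measures, with $c=\kappa/2$. They extend to $\calP(M)$ by formula \eqref{dec} for $\bar d$.
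\end{proof}

\section{Obstructions to realization}

In this section we prove Theorem \ref{sharp}. Part (1) is given by a simple example.

\begin{example}[Infinite star]
Let $M=\{0,1,\frac12,\frac13,\dots\}$. Put $\rho(0,\frac1n)=1$, and $\rho(\frac1n,\frac1k)=2$ for $n\ne k$. This metric is lower semicontinuous, so $W[\rho]$ is $1$-decomposable on $\calP(M)$. Suppose that it is dynamical, and let $\mu_0$, $\mu_n$ be the invariant measures corresponding to $0$, $\frac1n$.

Glue optimal joinings of $\mu_0$ and $\mu_n$, conditionally independently over $\mu_0$. We obtain random points $x,y_1,y_2,\dots$ of $X$ with $\E d(x,y_n)=1$. The law of $(y_n,y_k)$ is a joining, so $\E d(y_n,y_k)\ge2$ for $n\ne k$. Hence almost surely $d(y_n,y_k)=d(y_n,x)+d(x,y_k)$ for all $n\ne k$. In a compact space this forces $d(x,y_n)\to0$, which contradicts the dominated convergence theorem.
\end{example}

Part (2) rests on a property of dynamical distances which does not follow from decomposability: distant ergodic measures are detected by a continuous map into $\ell_1^k$ whose Lipschitz constant does not depend on $k$.

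\begin{lemma}\label{detect}
Let $\mu_0,\dots,\mu_k$ be ergodic measures of a compact system, at mutual $W_1^T$-distances at least $1$, and let $\eps\in(0,1)$. There is a weakly continuous affine map $P\colon\calP_T(X)\to\ell_1^k$ which is $8$-Lipschitz for $W_1^T$ and satisfies $|P_i(\mu_j)-\delta_{ij}|\le\eps$ for $1\le i\le k$, $0\le j\le k$.
\end{lemma}
\begin{proof}
By the theorems of Birkhoff and Egorov, there are sets $Z_j$ with $\mu_j(Z_j)\ge1-\eps$ on which the empirical measures converge to $\mu_j$ uniformly. Let $d_n(x,y)=\frac1n\sum_{0\le t<n}d(T^tx,T^ty)$. For large $n$ the sets $Z_j$ are at mutual $d_n$-distances at least $1/2$. Indeed, otherwise empirical measures of pairs would accumulate at a joining of two different $\mu_j$ with cost at most $1/2$.

The continuous functions $\varphi_i=\max\{0,1-4d_n(\cdot,Z_i)\}$ are positive on disjoint sets, so $\sum_i|\varphi_i(x)-\varphi_i(y)|\le8d_n(x,y)$. The functions $d_n$ and $d$ have the same integral with respect to any joining. Thus $P_i(\mu)=\int\varphi_i\,d\mu$ has the required properties.
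\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}(2)]
\emph{Step 1: the simplex.} Let $M=\{a_0,a_1,\dots\}$ be a convergent sequence with limit $a_0$. Let $Y_k=\ell_\infty(\{-1,1\}^k)$, and let $J\colon\ell_1^k\to Y_k$ be the linear isometric embedding $(Jy)(\sigma)=\sum_i\sigma_iy_i$. Fix a linear complement $Y_k'$ of its range. For $k,n\ge1$ consider the convex body
$$
G_{k,n}=\Big\{Jy+z\colon\ y\in[0,1/k]^k,\ z\in Y'_k,\ \|z\|\le\frac1{k+n}\Big\}\subset Y_k.
$$
Let $E$ be the disjoint union of $M$ and all these bodies. Define $q\colon E\to\calP(M)$ by
$$
q(a_i)=\delta_{a_i},\qquad q(Jy+z)=\Big(1-\sum_iy_i\Big)\delta_{a_0}+\sum_iy_i\delta_{a_i}.
$$
A measure $m\in\calP(E)$ is determined by $\bar m=\int q\,dm\in\calP(M)$ and by its restrictions $m_{k,n}$ to the bodies. Give $K=\calP(E)$ the topology of weak convergence of each of these coordinates. The possible families of coordinates are described by the closed condition $\sum_{k,n}\int q\,dm_{k,n}\le\bar m$. So $K$ is compact, convex and metrizable. Its extreme points are the Dirac measures, and the barycenter of the image of $m$ under $e\mapsto\delta_e$ is $m$. Hence $K$ is a simplex.

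\emph{Step 2: the distance.} Put $\rho(w,w')=\min\{1,\|w-w'\|\}$ for points of the same body, and $\rho=1$ for all other pairs of distinct points of $E$. Then $(E,\rho)$ is Polish. The metric $W[\rho]$ on $K$ satisfies \eqref{dec}. Let us check that it is lower semicontinuous.

Let $h\colon E\to[0,1]$ be $1$-Lipschitz. Let $h_N$ be equal to $h$ at $a_0,\dots,a_N$ and on the bodies with $k+n\le N$. At the other points of $M$ put $h_N=h(a_0)$. On the other bodies put $h_N(w)=\int h_N\,dq(w)$. Then
$$
\int h_N\,dm=\int_Mh_N\,d\bar m+\sum_{k+n\le N}\int\Big(h(w)-\int h_N\,dq(w)\Big)dm_{k,n}(w)
$$
is continuous in $m\in K$. Moreover, $h_N\to h$ pointwise and $0\le h_N\le1$. On a body with $k+n>N$ we have $|h_N(w)-h_N(w')|\le\|y-y'\|_1\le\|w-w'\|+2/N$. So $h_N(e)-h_N(e')\le\rho(e,e')+2/N$ on all of $E$. By Kantorovich--Rubinstein duality,
$$
W[\rho](m,m')=\sup_{h,N}\Big(\int h_N\,d(m-m')-\frac2N\Big),
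$$
which is a supremum of continuous functions.

\emph{Step 3: the contradiction.} We average derivatives, an idea going back to Lindenstrauss \cite{Lin}, and use the fact that the projection constant of $\ell_1^k$ is of order $\sqrt k$ \cite{Gru}. Suppose that $\Phi\colon K\to\calP_T(X)$ is a bi-Lipschitz affine homeomorphism. After rescaling $d$, we have for some $\Lambda$
$$
W[\rho](m,m')\le W_1^T(\Phi m,\Phi m')\le\Lambda\,W[\rho](m,m').
$$
Fix $k$. Let $P$ be given by Lemma \ref{detect} for $\mu_j=\Phi\delta_{a_j}$ and $\eps=1/(8k)$. For $w=Jy+z\in G_{k,n}$ we have $|P_i(\Phi q(w))-y_i|\le\eps$, since $P\circ\Phi$ is affine. The points $\delta_w$ and $q(w)$ of $K$ differ only in the coordinate with index $(k,n)$. The map $P\circ\Phi$ is uniformly continuous. So for large $n$ the map $\Theta(w)=P(\Phi\delta_w)$ satisfies
$$
|\Theta_i(Jy+z)-y_i|\le\frac1{4k}\qquad\text{on }G_{k,n}.
$$
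This map is $8\Lambda$-Lipschitz, hence differentiable almost everywhere. The mean of its derivative over $G_{k,n}$ is a linear operator $U\colon Y_k\to\ell_1^k$ with $\|U\|\le8\Lambda$. Integrating first in $y_i\in[0,1/k]$, we see that all diagonal entries of $UJ$ are at least $1/2$.

Write $(Uw)_i=\sum_\sigma v_i(\sigma)w(\sigma)$. Then $\|v_i\|_1\ge1/2$. Let $\epsilon_i$ be independent symmetric signs. The Khintchine and Cauchy--Schwarz inequalities give
\begin{align*}
8\Lambda\ge\|U\|\ge\E\Big\|\sum_i\epsilon_iv_i\Big\|_1
&\ge\frac1{\sqrt3}\sum_\sigma\Big(\sum_iv_i(\sigma)^2\Big)^{1/2}\\
&\ge\frac1{\sqrt{3k}}\sum_i\|v_i\|_1\ge\sqrt{\frac k{12}}.
\end{align*}
This is impossible for large $k$.
\end{proof}

\end{document}
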